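# Nesterov acceleration despite barely integrable gradient noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth convex functions can be minimized at Nesterov's rate from unbiased gradient estimates whose relative error $Z$ has finite variance. We show that no power moment beyond the first is needed. A bound on $\mathbb E[Z\log^8(e+Z)]$ yields the rate $O(N^{-2})$ for convex objectives and the complexity $O(\sqrt{L/\mu}\,\log(1/\varepsilon))$ for strongly convex ones, with no logarithmic loss. Some logarithmic moment is unavoidable, and for quadratic objectives we find the exact threshold: if the relative error is dominated by an integrable random variable $X\ge1$, then the rate $O(N^{-2})$ can be guaranteed if and only if $\mathbb E[X\log X]<\infty$. The lower bound holds for all randomized algorithms.

## 1 Introduction

In overparametrized learning, the error of a stochastic gradient $g$ tends to shrink together with the gradient. The usual model for this effect is *multiplicative noise*,
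$$\mathbb E\,g(x)=\nabla f(x),\qquad \mathbb E\|g(x)-\nabla f(x)\|^2\le\sigma^2\|\nabla f(x)\|^2. \tag{1}$$
Under (1), Gupta, Siegel and Wojtowytsch [2024] prove that their method AGNES reaches accuracy $\varepsilon$ with $O((1+\sigma^2)\sqrt{LR^2/\varepsilon})$ samples if $f$ is convex and $L$-smooth and the initial distance to a minimizer is $R$. If $f$ is $\mu$-strongly convex, $O((1+\sigma^2)\sqrt{L/\mu}\log(1/\varepsilon))$ samples suffice.

The second moment enters their proof in an essential way. Momentum sums past errors, and the descent of the objective pays for the variance of this sum. When the variance is infinite, one can clip the gradients or take medians, but the resulting estimates are biased and momentum accumulates the bias. Suppressing it with large batches in every iteration destroys the rate.

We ask how much integrability acceleration really requires. Our results are as follows.

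1. We extend both AGNES guarantees to every oracle that obeys a law of large numbers at a *logarithmic* rate (Theorems 3 and 4). This covers (1), with the same complexity up to an absolute constant. It also covers noise with no finite moment of any order $p>1$.

2. For quadratic objectives, we show that $L\log L$ integrability of the relative error suffices (Theorem 1).

3. We prove that every integrable tail outside $L\log L$ rules out Nesterov's rate for all algorithms, already on quadratics (Theorem 2).

The threshold is therefore exact for quadratics. For general convex functions we only locate the critical power of the logarithm between $1$ and $8$. Our constants are very large, and the results concern oracle complexity rather than practical performance.

## 2 Literature Review

**Acceleration with multiplicative noise.** Vaswani et al. [2019] obtained the rates of Nesterov [1983] under (1), and Gupta et al. [2024] obtained them with a simpler scheme. Yu et al. [2026] prove bounds of the same order for schemes with Hessian-driven damping. All of these analyses need a finite variance.

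**Heavy tails.** The closest work is that of Lobanov et al. [2026]. Their noise model includes a term $\sigma^p\|\nabla f\|^p$ in the $p$-th moment, for $1<p\le2$. With $p'=p/(p-1)$, this term contributes $(\sigma\sqrt{LR^2/\varepsilon})^{p'}$ to their high-probability complexity, up to logarithms, and they leave the optimal dependence open. We know of no accelerated rate for multiplicative noise without a power moment.

**Deterministic relative errors.** If every gradient has relative error at most $\alpha$, acceleration is known to persist for $\alpha=O((\mu/L)^{1/4})$ [Vasin et al., 2026; Tyurin et al., 2026]. Under a logarithmic moment, reaching this accuracy by batching can take superpolynomially many samples per iteration. Vasin and Gasnikov [2026] show that linear-span methods lose Nesterov's rate when $\alpha\log(L/\mu)\to\infty$, by rotating the spectrum of a quadratic into a complex sector. Our lower bound uses such rotations at many scales and hides them in an unbiased oracle.

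**Techniques.** We rely on several known ideas:

- the median of means [Nemirovski and Yudin, 1983; Hsu and Sabato, 2016];
- randomized multilevel corrections [Rhee and Glynn, 2015], which Asi et al. [2021] and Carmon et al. [2022] use in accelerated proximal methods;
- the passage from approximate to exact tangent planes [Brøndsted and Rockafellar, 1965];
- recursive regularization for making gradients small [Allen-Zhu, 2018; Lan et al., 2023].

Our step inequality is modeled on the condition of Monteiro and Svaiter [2013]. The lower bound uses random rotations [Woodworth and Srebro, 2016] and chains that advance at random [Arjevani et al., 2023]. Its spectral weight is of a type familiar from the theory of completely regular stationary processes [Helson and Sarason, 1967; Ibragimov and Rozanov, 1978].

## 3 Algorithm and Convergence Guarantees

### 3.1 Assumptions

Throughout, we assume the following.

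1. The function $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth and has a minimizer $x^*$. We write $f^*=f(x^*)$ and $R=\|x_0-x^*\|$.
2. An oracle call at $x$ returns $g(x,\omega)$ for a fresh independent sample $\omega$, and $\mathbb E\,g(x,\omega)=\nabla f(x)$.
3. The relative error $Z(x)=\|g(x,\omega)-\nabla f(x)\|/\|\nabla f(x)\|$ is almost surely finite, with the convention $0/0=0$.

The oracle is *dominated by* a random variable $X$ if $\mathbb P(Z(x)>t)\le\mathbb P(X>t)$ for all $x$ and $t$.

Let $\bar g_n(x)$ be the mean of $n$ calls at $x$, and let $b(n)$ be the least constant such that
$$\mathbb E\|\bar g_n(x)-\nabla f(x)\|\le b(n)\|\nabla f(x)\|\qquad\text{for all }x.$$
Given five independent copies of $\bar g_n(x)$, take around each the smallest ball that contains three of the five. Let $\operatorname{mom}_n(x)$ be the center of the smallest of these balls. By Lemma 7,
$$\|\operatorname{mom}_n(x)-\nabla f(x)\|_{L^2}\le12\,b(n)\|\nabla f(x)\|, \tag{2}$$
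where $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. This estimator is biased in general.

Our algorithms know $L$, the constants in the noise assumption, and $\mu$ where it applies. They do not need $R$.

### 3.2 Quadratic Objectives and the $L\log L$ Threshold

**Theorem 1 (Quadratic case).** *Let $X\ge1$ satisfy $\mathbb E[X\log X]<\infty$. There are a constant $C_X$ and an algorithm which, for every convex quadratic $f$ and every oracle dominated by $X$, makes at most $N$ calls and returns $\hat x_N$ with*
$$\mathbb E[f(\hat x_N)-f^*]\le C_X\frac{LR^2}{N^2}.$$

**Theorem 2 (Lower bound).** *Let $X\ge1$ be integrable with $\mathbb E[X\log X]=\infty$. There is a sequence $\Gamma_N\to\infty$ with the following property. For all $L,R>0$, all $N$, all sufficiently large $d$, and every randomized algorithm making $N$ calls, there are a convex $L$-smooth quadratic on $\mathbb R^d$ with $\|x_0-x^*\|=R$ and an unbiased oracle dominated by $X$ such that*
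$$\mathbb E[f(\hat x_N)-f^*]\ge\Gamma_N\frac{LR^2}{N^2}.$$

The proofs are in Appendices B and E. The algorithm of Theorem 1 merges two momentum steps into one step that is almost four times as long, and repeats this recursively. For a quadratic, the slope of the merged step is the gradient at an averaged point, so it can be measured again with a larger batch. General convex functions have no such identity.

### 3.3 The AGRA Algorithm

For general $f$, we assume that there are an integer $B\ge1$ and a constant $K\ge1$ with
$$b(2^mB)\le Km^{-8}\qquad\text{for all integers }m\ge1. \tag{3}$$

We call the method Accelerated Gradient descent with Random Audits (AGRA). It works with functions $F=f+Q$, where $Q$ is a known convex quadratic, and with the estimators
$$\hat g_m=\operatorname{mom}_{2^mB}+\nabla Q.$$
Let $m_0$ be a large even integer depending only on $K$, and set
$$\tau_m=m^{-2},\qquad \ell_m=\tfrac12\,4^{m-m_0}\prod_{m_0<j\le m}(1-j^{-3/2}).$$

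> **Algorithm 1: $\mathrm{Step}_m(F,\lambda;x,z,t)$, for $0<t\le\tau_m$.**
>
> If $m\le m_0$, set $y=(1-t)x+tz$ and $G=H=\hat g_m(y)$, and return $(y-2\lambda G,G,H)$.
>
> Otherwise, set
> $$\tau=\tau_m,\quad\delta=m^{-10},\quad\lambda_-=\frac{\lambda}{4(1-m^{-3/2})},\quad\Lambda=4(1-\tau)\lambda_-,\quad\nu=\frac{\tau\delta}{40\Lambda}.$$
>
> 1. Replace $z$ by $x+\frac t\tau(z-x)$.
> 2. Let $(x_1,G_1,H_1)=\mathrm{Step}_{m-1}(F,\lambda_-;x,z,\frac\tau{2-\tau})$.
> 3. Let $(x_2,G_2,H_2)=\mathrm{Step}_{m-1}(F,\lambda_-;x_1,z-\frac\Lambda{2\tau}G_1,\frac\tau2)$. Put $\bar G=\frac12(G_1+G_2)$ and $\bar H=\frac12(H_1+H_2)$.
> 4. *(Audit.)* Use Lemma 11 to find an approximate minimizer $w$ of $F(u)-\langle\bar H,u\rangle+\frac\nu2\|u-z\|^2$. Put $H=\hat g_m(w)$.
> 5. With an independent coin $\chi\sim\mathrm{Bernoulli}(\delta)$, put $G=\bar G+\frac\chi\delta(H-\bar H)$. Return $(x_2,G,H)$.

The algorithm is evaluated lazily, with the coin drawn first. If the caller does not need $H$ and $\chi=0$, then the audit is skipped and $H_1,H_2$ are not requested.

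An *iteration* with parameters $(m,\lambda,t)$ obtains the first two outputs $(x^+,G)$ of $\mathrm{Step}_m$ and updates
$$(x,z)\leftarrow\Big(x^+,\ z-\frac\lambda tG\Big). \tag{4}$$
Let $T_m=m^4\ell_m/L$. AGRA starts from $x=z=x_0$ and $A=T_{m_0}$, and runs phases $m=m_0+1,\dots,M$ with $F=f$. In phase $m$, as long as $A/(1-\tau_m)\le T_m$, it replaces $A$ by $A/(1-\tau_m)$ and performs an iteration with parameters $(m,\tau_m^2A,\tau_m)$. It returns the last $x$. Appendix C.4 explains how to choose $M$ and draw the coins so that a given budget is never exceeded.

**Theorem 3 (AGRA, convex case).** *Assume (3). There is a constant $C_K$, depending only on $K$, such that for every $N\ge1$, AGRA makes at most $N$ oracle calls and returns $\hat x_N$ with*
$$\mathbb E[f(\hat x_N)-f^*]\le C_K\frac{B^2LR^2}{N^2}.$$

**Theorem 4 (AGRA, strongly convex case).** *Assume (3), and let $f$ be $\mu$-strongly convex. There is $c_K>0$ such that AGRA with restarts, using at most $N$ calls, satisfies*
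$$\mathbb E[f(\hat x_N)-f^*]\le2\exp\Big(-\frac{c_K}{B}\sqrt{\frac\mu L}\,N\Big)\big(f(x_0)-f^*\big).$$

The proofs are in Appendices C and D. Lemma 6 below translates (3) into moment conditions and gives the following consequence.

**Corollary 5.** *Theorems 3 and 4 apply in each of these situations.*

1. *If $\sup_x\mathbb E[Z(x)\log^8(e+Z(x))]<\infty$, they hold with $B=1$ and constants depending only on this supremum.*
2. *If $\sup_x\mathbb E Z(x)^p\le\sigma^p$ for some $p\in(1,2]$, they hold with $B=\lceil1+\sigma^{p'}\rceil$ and constants depending only on $p$.*

The case $p=2$ recovers the AGNES complexities up to an absolute constant. For $\sigma\ge3$, the dependence on $\sigma$ in the convex case of part 2 is optimal (Remark 12). The table lists the number of calls needed for convex objectives, with $\kappa=LR^2/\varepsilon$.

| Relative error | Earlier bound | This paper |
|---|---|---|
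| $\mathbb EZ^2\le\sigma^2$ | $O((1+\sigma^2)\sqrt\kappa)$, AGNES | $O((1+\sigma^2)\sqrt\kappa)$ |
| $\mathbb EZ^p\le\sigma^p$ | $\tilde O(\sqrt\kappa+\sigma^{p'}\kappa^{p'/2})$, Lobanov et al. | $O((1+\sigma^{p'})\sqrt\kappa)$ |
| $\mathbb E[Z\log^8(e+Z)]$ bounded | none accelerated | $O(\sqrt\kappa)$ |
| $\mathbb E[X\log X]<\infty$, quadratic $f$ | none accelerated | $O(\sqrt\kappa)$ |
| $\mathbb E[X\log X]=\infty$ | | $O(\sqrt\kappa)$ is impossible |

The gain can be arbitrarily large even when the variance is finite. If $Z=k$ with probability $k^{-3/2}$ and $Z=0$ otherwise, then $\sigma^2=\sqrt k$ in (1), while Corollary 5 with $p=3/2$ gives a complexity independent of $k$.

### 3.4 Geometric Interpretation

An accelerated method builds a lower bound for $f$ by averaging tangent planes. Over a long block of iterations their slopes largely cancel, but their biases need not. The averaged slope therefore becomes less and less accurate in relative terms.

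The audit replaces the averaged plane by an actual tangent plane of nearly the same slope. This slope is a single gradient, so the oracle measures it with small relative error. If the slope changes by $v$, the new plane is higher at $z$ by an amount of order $\|v\|^2/\nu$. This gain pays for the variance caused by auditing only with probability $\delta$. An audit at level $m$ costs at most of order $m^8$ blocks and occurs with probability $m^{-10}$, so the overheads are summable.

## 4 From Moments to the Noise Assumption

Condition (3) is a quantitative law of large numbers. It follows from moment bounds by truncation.

**Lemma 6 (Accuracy of batch means).**

1. *If $\mathbb E[Z(x)\log^8(e+Z(x))]\le M_8$ for all $x$, then $b(2^m)\le2^{-m/4}+2M_8\big(\frac{4}{m\log2}\big)^8$.*
2. *If $\mathbb EZ(x)^p\le\sigma^p$ for all $x$, where $1<p\le2$, then $b(n)\le3\sigma n^{-1/p'}$.*
3. *If the oracle is dominated by $X$, then $b(n)\le n^{-1/4}+2\,\mathbb E[X;X>n^{1/4}]$.*

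The proof is in Appendix A. The bound in part 3 is summable over $n=2^m$ exactly when $\mathbb E[X\log X]<\infty$. Theorems 1 and 2 show that this summability over time scales decides whether quadratics can be accelerated. Whether it suffices for all smooth convex functions remains open.

# Appendix

## A Background material and auxiliary results

*Proof of Lemma 6.* Split each error according to whether $Z\le T$, and center both parts. Bounding the average of the first parts in $L^2$ and that of the second parts in $L^1$ gives
$$b(n)\le\sup_x\Big(\sqrt{\mathbb E[Z^2;Z\le T]/n}+2\,\mathbb E[Z;Z>T]\Big).$$
For parts 1 and 3, take $T=n^{1/4}$. For part 2, take $T=\sigma n^{1/p}$ and use $\mathbb E[Z^2;Z\le T]\le\sigma^pT^{2-p}$ and $\mathbb E[Z;Z>T]\le\sigma^pT^{1-p}$. ∎

**Lemma 7.** *Estimate (2) holds.*

*Proof.* Put $\beta=b(n)\|\nabla f(x)\|$. Suppose three of the five means lie within distance $t$ of $\nabla f(x)$. Then the selected ball has radius at most $2t$ and contains one of them, so the error is at most $3t$. By Markov's inequality and independence, the opposite event has probability at most $10(\beta/t)^3$. The mean squared error is thus at most
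$$9\int_0^\infty2t\min\{1,10\beta^3t^{-3}\}\,dt=27\cdot10^{2/3}\beta^2\le144\beta^2.\qquad∎$$

Each of our procedures consists of finitely many linear operations and estimator calls. By (2) and smoothness, all vectors they produce are square integrable.

**Lemma 8.** *Let $F$ be convex and differentiable, let $Q$ have Hessian $\nu I$ with $\nu>0$, and let $w^*$ minimize $\Phi=F+Q$. Then $\|\nabla F(x)\|\le\|\nabla\Phi(x)\|+\|\nabla Q(w^*)\|$ for all $x$.*

*Proof.* We have $\nabla\Phi(x)=(\nabla F(x)-\nabla F(w^*))+\nu(x-w^*)$, and the two summands have a nonnegative inner product. Hence $\|\nabla F(x)-\nabla F(w^*)\|\le\|\nabla\Phi(x)\|$. Finally, $\nabla F(w^*)=-\nabla Q(w^*)$. ∎

## B Convergence proofs: quadratic case

*Proof of Theorem 1.* **Set-up.** Put $n_m=\lceil2^{m/2}\rceil n_0$, and let $b_m$ be twelve times the bound of Lemma 6(3) for $b(n_m)$. We have
$$\sum_{m\ge0}\mathbb E[X;X>2^{m/8}]\le\mathbb E[X(1+8\log_2X)]<\infty.$$
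By dominated convergence, we can choose $n_0$, depending only on $X$, such that $\sum_mb_m\le\frac14$.

Fix $M$. For $0\le m\le M$, set $t_m=1/(1+2^{M-m})$, and define
$$\lambda_0=\frac1{2L},\qquad\lambda_m=4\Big(1-\frac{t_m}2-b_m\Big)\lambda_{m-1}.$$
Since $\sum_mt_m\le\frac43$, we have $\lambda_M\ge4^M/(24L)$.

We construct procedures $\mathcal Q_m(x,z,t)$, for $0<t\le t_m$, which return $(x^+,y)$ such that $P=\nabla f(y)$ satisfies
$$\mathbb E\Big[f(x^+)+\frac{\lambda_m}2\|P\|^2+t\langle P,x^*-z\rangle\Big]\le(1-t)f(x)+tf^*. \tag{5}$$

**Step 1.** For $m=0$, take $y=(1-t)x+tz$, $G=\operatorname{mom}_{n_0}(y)$ and $x^+=y-G/L$. Smoothness and convexity give
$$f(x^+)\le f(y)-\frac{\|P\|^2-\|G-P\|^2}{2L},\qquad f(y)\le(1-t)f(x)+tf^*+t\langle P,z-x^*\rangle.$$
As $b_0^2\le\frac12$, (5) follows.

**Step 2.** For $m\ge1$, compute
$$(x_1,y_1)=\mathcal Q_{m-1}\big(x,z,\tfrac t{2-t}\big),\quad G=\operatorname{mom}_{n_m}(y_1),\quad(x_2,y_2)=\mathcal Q_{m-1}\big(x_1,z-\tfrac{\lambda_m}{2t}G,\tfrac t2\big),$$
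and return $(x_2,\frac12(y_1+y_2))$. Both calls are allowed because $t_m/(2-t_m)=t_{m-1}$. Let $P_i=\nabla f(y_i)$. Since $\nabla f$ is affine, $P=\frac12(P_1+P_2)$.

Multiply (5) for the first call by $1-t/2$ and add (5) for the second. This yields
$$\mathbb E\Big[f(x_2)+\frac{\lambda_{m-1}}2\Big(1-\frac t2\Big)\big(\|P_1\|^2+\|P_2\|^2\big)+\frac{\lambda_m}4\langle P_2,G\rangle+t\langle P,x^*-z\rangle\Big]\le(1-t)f(x)+tf^*.$$
By (2) and Cauchy–Schwarz,
$$\mathbb E\langle P_2,G\rangle\ge\mathbb E\langle P_1,P_2\rangle-\tfrac{b_m}2\,\mathbb E\big[\|P_1\|^2+\|P_2\|^2\big].$$
The two middle terms therefore contribute at least $\frac{\lambda_m}8\mathbb E\|P_1+P_2\|^2$, which proves (5).

**Step 3.** One run of $\mathcal Q_M$ makes $\sum_m5n_m2^{M-m}=O(n_02^M)$ calls. With $z=x_0$ and $t=\frac12$, (5) and Young's inequality give
$$\mathbb E[f(x^+)-f^*]\le\tfrac12(f(x)-f^*)+3LR^24^{-M}.$$
Starting from $x_0$, apply this update three times for each $M=1,2,\dots$. The expected gaps satisfy $\Delta_M\le\frac18\Delta_{M-1}+6LR^24^{-M}$ and $\Delta_0\le\frac12LR^2$. Hence $\Delta_M\le12LR^24^{-M}$ after $O(n_02^M)$ calls. We stop at the last $M$ that fits the budget. ∎

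## C Convergence proofs: convex case

We measure cost in units of $5B$ oracle calls, so $\hat g_m$ costs $2^m$. The letter $C$ denotes constants that may depend on $K$ but **not on $m$ or $m_0$**. We repeatedly take $m_0$ large in terms of such constants. In particular,
$$4^{m-m_0-1}\le\ell_m\le\tfrac12\,4^{m-m_0}.$$
Computations skipped by lazy evaluation do not affect the requested outputs. Except when counting cost, we may therefore regard them as carried out with independent samples.

### C.1 The step inequality

We say that $F=f+Q$ has *floor* $s\ge0$ if $\|\nabla f\|\le\|\nabla F\|+s$ everywhere. By (2) and (3), this implies
$$\|\hat g_m(x)-\nabla F(x)\|_{L^2}\le12Km^{-8}(\|\nabla F(x)\|+s). \tag{6}$$
The function $f$ has floor $0$. Adding a quadratic $Q$ as in Lemma 8 raises the floor by at most $\|\nabla Q(w^*)\|$. The algorithm never uses the value of $s$.

Write $\theta_m=m^{-14}$ and $V(G,H)=\|G\|^2+\|G-H\|^2$.

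**Proposition 9.** *Let $m\ge m_0/2$. Let $F$ be $L_F$-smooth with floor $s$, and let $0<\lambda\le\ell_m/L_F$ and $0<t\le\tau_m$. The output $(x^+,G,H)$ of $\mathrm{Step}_m(F,\lambda;x,z,t)$ satisfies $\mathbb EG=\mathbb EH$ and*
$$\mathbb E\Big[F(x^+)+\frac\lambda2V(G,H)\Big]\le(1-t)F(x)+\mathbb E\min_u\Big\{tF(u)+t\langle H,z-u\rangle+\frac{\theta_mt^2}{2\lambda}\|u-z\|^2\Big\}+\lambda s^2. \tag{7}$$
*The expected cost of computing $(x^+,G)$ is at most $2^{m+1}$.*

The minimizer in (7) is a Lipschitz function of $H$. Thus (7) is equivalent to the same inequality, without the minimum, for every square-integrable random vector $u$. Such a $u$ may depend on the outputs and on later samples.

For deterministic $u$, we can replace $\mathbb EH$ by $\mathbb EG$. Expanding the square for $z^+=z-\frac\lambda tG$ then shows that iteration (4) satisfies
$$\mathbb E\Big[F(x^+)-F(u)+\frac{t^2}{2\lambda}\|z^+-u\|^2\Big]\le(1-t)\big(F(x)-F(u)\big)+(1+\theta_m)\frac{t^2}{2\lambda}\|z-u\|^2+\lambda s^2. \tag{8}$$

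We prove Proposition 9 by induction on $m$. The next two lemmas build the audit from steps of lower level.

### C.2 Solving the audit problem

**Lemma 10.** *Assume Proposition 9 at level $j$. Let $\Phi$ be $\nu$-strongly convex and $L'$-smooth, with floor $s$ and minimizer $w^*$. Suppose $4\theta_j\le t\le\tau_j$ and $t^2/\nu\le\ell_j/L'$. From any point $w$, $\lceil\frac4t\log\frac{L'}{\nu t}\rceil$ iterations of level $j$ produce a point $w^+$ with*
$$\nu\|w^+-w^*\|_{L^2}\le3\sqrt t\,\big(\nu\|w-w^*\|+s\big).$$

*Proof.* Start from $x=z=w$. Before each iteration, replace $z$ by $(1-\frac t2)z+\frac t2x$, and then iterate with parameters $(j,t^2/\nu,t)$.

Put $\Delta=\Phi(x)-\Phi(w^*)$ and $D=\frac\nu2\|z-w^*\|^2$. By strong convexity, the replacement turns $D$ into at most $(1-\frac t2)D+\frac t2\Delta$. Since $\theta_j\le t/4$, (8) gives
$$\mathbb E[\Delta^++D^+]\le\big(1-\tfrac t4\big)(\Delta+D)+t^2s^2/\nu.$$
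Initially $\Delta+D\le L'\|w-w^*\|^2$. At the end, therefore, $\mathbb E\Delta\le\nu t\|w-w^*\|^2+4ts^2/\nu$. Return $w^+=x$ and use $\nu^2\|x-w^*\|^2\le2\nu\Delta$. ∎

**Lemma 11.** *Let $m>m_0$, and assume Proposition 9 at all levels in $[m_0/2,m)$. Let $\Phi$ be $\nu$-strongly convex and $(L_F+\nu)$-smooth, with floor $s_0$ and minimizer $w^*$, where $1\le L_F/\nu\le20m^{12}4^{m-m_0}$. From any point $z$, one can compute at expected cost at most $Cm^72^m$ a point $w$ with*
$$\|\nabla\Phi(w)\|_{L^2}\le Cm^{-6}\big(\nu\|z-w^*\|+s_0\big).$$

*Proof.* **Set-up.** Let $t=2^{16}m^{-14}$ and $\nu_i=4^i\nu$. Let $I\ge0$ be the least index with $\nu_I\ge L_F$, so that $I+1\le Cm$. Start with $\Phi_0=\Phi$ and $w_0=z$. For $i=0,\dots,I$, obtain $w_{i+1}$ by applying Lemma 10 to $\Phi_i$ from $w_i$, and put
$$\Phi_{i+1}=\Phi_i+\tfrac{3\nu_i}2\|\cdot-w_{i+1}\|^2.$$
Return $w=w_{I+1}$. For $i\le I$, the function $\Phi_i$ is $\nu_i$-strongly convex and has smoothness constant $L_F+\nu_i\le5L_F$.

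**Step 1: levels and cost.** In stage $i$, use the least level $j_i\ge m/2$ with $2^{j_i}\ge20\,tm^62^{m-i}$. Then $\ell_{j_i}\ge5L_Ft^2/\nu_i$ and $4\theta_{j_i}\le t$. For large $m_0$, we also have $j_i<m$ and $t\le\tau_{j_i}$. So Lemma 10 applies with $L'=5L_F$ and needs at most $Cm/t$ iterations. The total expected cost is at most
$$\sum_{i\le I}\frac{Cm}t\big(2^{m/2}+tm^62^{m-i}\big)\le C\big(m^{16}2^{m/2}+m^72^m\big)\le Cm^72^m.$$

**Step 2: errors.** Let $w_i^*$ minimize $\Phi_i$, and put $e_i=\nu_i\|w_{i+1}-w_i^*\|$. Comparing the values of $\Phi_{i+1}$ at $w_{i+1}^*$ and $w_i^*$ gives $\|w_{i+1}-w_{i+1}^*\|\le\|w_{i+1}-w_i^*\|$. Together with Lemma 8, this yields
$$\nu_{i+1}\|w_{i+1}-w^*_{i+1}\|\le4e_i,\qquad\|\nabla\Phi_i\|\le\|\nabla\Phi_{i+1}\|+3e_i. \tag{9}$$
In particular, $\Phi_i$ has floor $s_0+3\sum_{k<i}e_k$.

Put $E_0=\nu\|z-w^*\|+s_0$ and $\Sigma=\sum_{i\le I}\|e_i\|_{L^2}$. Applying Lemma 10 conditionally on the earlier stages gives $\|e_i\|_{L^2}\le3\sqrt t(E_0+7\Sigma)$. Since $(I+1)\sqrt t\le Cm^{-6}$, summing and absorbing $\Sigma$ gives $\Sigma\le Cm^{-6}E_0$.

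Finally, $\Phi_I$ is $2\nu_I$-smooth, so (9) implies $\|\nabla\Phi(w)\|\le2e_I+3\sum_{i<I}e_i$. ∎

### C.3 Proof of Proposition 9

**Step 1: base levels.** Let $m_0/2\le m\le m_0$, and write $P=\nabla F(y)$ and $\xi=G-P$. The cost is $2^m$, and $G=H$. Since $2\lambda L_F\le1$, smoothness gives $F(x^+)\le F(y)-\lambda\|P\|^2+\lambda\|\xi\|^2$. Moreover, $\|G\|^2\le\frac32\|P\|^2+3\|\xi\|^2$.

For every $u$, convexity gives $F(y)\le(1-t)F(x)+tF(u)+t\langle P,z-u\rangle$, and Young's inequality gives
$$t\langle P,z-u\rangle\le t\langle H,z-u\rangle+\frac{\theta_mt^2}{2\lambda}\|u-z\|^2+\frac\lambda{2\theta_m}\|H-P\|^2. \tag{10}$$
Hence (7) holds if $3m^{14}\mathbb E\|\xi\|^2\le\frac14\|P\|^2+s^2$. This follows from (6) for large $m_0$.

**Step 2: reductions.** Now let $m>m_0$. By increasing $L_F$, we may assume $\lambda L_F=\ell_m$, and then $\lambda_-L_F=\ell_{m-1}$.

It suffices to treat $t=\tau$. Indeed, let $z'=x+\frac t\tau(z-x)$ as in line 1, and let $u'=x+\frac t\tau(u-x)$. Then
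$$\tau(z'-u')=t(z-u),\qquad(1-\tau)F(x)+\tau F(u')\le(1-t)F(x)+tF(u).$$

**Step 3: merging two steps.** Write $\theta_-=\theta_{m-1}$, $V_i=V(G_i,H_i)$ and $\bar V=V(\bar G,\bar H)$. Let $u$ be any square-integrable random vector. Multiply (7) for the first substep by $1-\tau/2$ and add (7) for the second, evaluating both at $u$. The two quadratic terms in $u$ sum to at most
$$\frac{\theta_-\tau^2}{8\lambda_-}\Big(2\|u-z\|^2+\big\|u-z+\tfrac\Lambda{2\tau}G_1\big\|^2\Big)\le\frac{2\theta_-\tau^2}\Lambda\|u-z\|^2+\theta_-\lambda_-\|G_1\|^2.$$
The linear terms sum to $\tau\langle\bar H,z-u\rangle-\frac\Lambda4\langle H_2,G_1\rangle$.

Conditionally on the first substep, $G_2-H_2$ has mean zero. Hence $\mathbb E\langle H_2,G_1\rangle=\mathbb E\langle G_2,G_1\rangle$ and $4\,\mathbb E\bar V=\mathbb E[V_1+V_2+2\langle G_1,G_2\rangle]$. Since $4\theta_-\le\tau$, it follows that
$$\mathbb E\Big[\frac{\lambda_-}2\big((1-\tfrac\tau2)V_1+V_2\big)-\theta_-\lambda_-\|G_1\|^2+\frac\Lambda4\langle H_2,G_1\rangle\Big]\ge\frac\Lambda2\,\mathbb E\bar V.$$
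Altogether,
$$\mathbb E\Big[F(x_2)+\frac\Lambda2\bar V\Big]\le(1-\tau)F(x)+\mathbb E\Big[\tau F(u)+\tau\langle\bar H,z-u\rangle+\frac{2\theta_-\tau^2}\Lambda\|u-z\|^2\Big]+2\lambda_-s^2. \tag{11}$$
The parameter $\theta$ has grown by a factor of four. The audit will bring it back down.

**Step 4: accuracy of the audit.** Let $\Phi$ be the function in line 4, and let $w^*$ be its minimizer. Put
$$v=\nu(w-z),\qquad r=\nabla\Phi(w),\qquad P=\nabla F(w)=\bar H+r-v,\qquad\xi=H-P.$$
The ratio $L_F/\nu=40m^{12}L_F\Lambda$ lies in $[1,20m^{12}4^{m-m_0}]$, so Lemma 11 applies conditionally on the two substeps. The function $\Phi$ has floor $s+\|\bar H\|+\nu\|z-w^*\|$, and strong convexity gives $\nu\|z-w^*\|\le\|v\|+\|r\|$. After absorbing $\|r\|_{L^2}$, Lemma 11 yields
$$\|r\|_{L^2}\le Cm^{-6}\big(\|v\|_{L^2}+\|\bar H\|_{L^2}+s\big).$$
By (6), $\|\xi\|_{L^2}$ obeys the same bound with $m^{-8}$ in place of $m^{-6}$. Since $\|\bar H\|^2\le2\bar V$, we obtain
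$$\frac1\delta\mathbb E\|r\|^2+\frac1{\theta_m}\mathbb E\|\xi\|^2\le Cm^{-2}\big(\mathbb E\|v\|^2+\mathbb E\bar V+s^2\big). \tag{12}$$

**Step 5: the gain from the tangent plane.** For every $u$, convexity gives
$$F(w)+\langle\bar H,z-w\rangle\le F(u)+\langle P,z-u\rangle+\frac1\nu\langle r-v,v\rangle,$$
and $\langle r-v,v\rangle\le\frac12(\|r\|^2-\|v\|^2)$. We also have $\tau/\nu=40\Lambda/\delta$, and for large $m_0$,
$$\frac{2\theta_-\tau^2}\Lambda\|w-z\|^2=\frac{3200\,\theta_-\Lambda}{\delta^2}\|v\|^2\le\frac{10\Lambda}\delta\|v\|^2.$$
Apply (11) at the random point $w$, insert these estimates, and use (10). Let $\mathcal R$ denote the right side of (7) for $t=\tau$, without the term $\lambda s^2$. Then
$$\mathbb E\Big[F(x_2)+\frac\Lambda2\bar V\Big]\le\mathcal R+\Lambda\,\mathbb E\Big[-\frac{10}\delta\|v\|^2+\frac{20}\delta\|r\|^2+\frac{\|\xi\|^2}{2\theta_m}\Big]+2\lambda_-s^2. \tag{13}$$

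**Step 6: the price of the coin.** Put $D=H-\bar H=r-v+\xi$. We have
$$G=\bar G+D+\big(\tfrac\chi\delta-1\big)D,\qquad G-H=\bar G-\bar H+\big(\tfrac\chi\delta-1\big)D.$$
The factor $\chi/\delta-1$ is centered, independent of $\bar G,\bar H,H$, and has variance $1/\delta-1$. Hence $\mathbb EG=\mathbb EH$ and
$$\mathbb EV(G,H)\le(1+\delta)\mathbb E\bar V+\frac3\delta\mathbb E\|D\|^2\le(1+\delta)\mathbb E\bar V+\frac9\delta\mathbb E\big[\|v\|^2+\|r\|^2+\|\xi\|^2\big].$$
For large $m_0$, we have $(1+\delta)\lambda\le(1-\frac12m^{-3/2})\Lambda$. Combining this with (13) gives
$$\mathbb E\Big[F(x_2)+\frac\lambda2V(G,H)\Big]-\mathcal R\le\Lambda\,\mathbb E\Big[-\frac{\bar V}{4m^{3/2}}-\frac5\delta\|v\|^2+\frac{25}\delta\|r\|^2+\frac5{\theta_m}\|\xi\|^2\Big]+2\lambda_-s^2.$$
By (12), the right side is at most $(Cm^{-2}\Lambda+2\lambda_-)s^2\le\lambda s^2$ for large $m_0$. This proves (7).

**Step 7: cost.** Let $c_m$ and $d_m$ be the expected costs of $(x^+,G)$ and $(x^+,G,H)$, respectively. Both equal $2^m$ for $m\le m_0$. For $m>m_0$, Lemma 11 and lazy evaluation give
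$$d_m\le2d_{m-1}+Cm^72^m,\qquad c_m\le2c_{m-1}+m^{-10}d_m.$$
Here it matters that the audit uses only iterations (4), which never request $H$. It follows that $d_m\le Cm^82^m$ and
$$2^{-m}c_m\le1+C\sum_{j>m_0}j^{-2}\le2$$
for large $m_0$. This closes the induction. ∎

### C.4 Proof of Theorem 3

**Set-up.** Now $m_0$ is fixed, and $C_K$ denotes constants depending only on $K$. Consider the Lyapunov sequence
$$\mathscr L=\mathbb E\big[A\,(f(x)-f^*)+\tfrac12\|z-x^*\|^2\big].$$
Its initial value is at most $m_0^4R^2$.

**Step 1.** An iteration in phase $m$ has $A^+=A/(1-\tau_m)\le T_m$ and $\lambda=\tau_m^2A^+\le\ell_m/L$. Multiplying (8) by $A^+$, with $s=0$ and $u=x^*$, gives $\mathscr L^+\le(1+\theta_m)\mathscr L$.

**Step 2.** We have $1\le T_m/T_{m-1}\le5$, and phase $m$ ends with $T_m/2\le A\le T_m$. Thus $A$ grows by a factor of at most $10$ during phase $m$, which therefore has at most $3m^2$ iterations. Since $\sum_m3m^2\theta_m<\infty$, the sequence $\mathscr L$ stays below $C_KR^2$. After phase $M$,
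$$\mathbb E[f(x)-f^*]\le\frac{C_KLR^2}{(M^22^M)^2}.$$
The expected number of oracle calls is at most $5B\sum_{m\le M}3m^22^{m+1}\le60BM^22^M$.

**Step 3.** All levels and iteration counts in the recursion are determined by $m_0$ and $M$. The number of oracle calls is thus a function of the coins alone. By Markov's inequality, it is at most $120BM^22^M$ with probability at least $\frac12$. We draw all coins in advance, conditioned on this event, which takes no oracle calls. Since $f(x)-f^*\ge0$, the conditioning at most doubles the expected error.

Choose the largest $M>m_0$ with $120BM^22^M\le N$. If there is none, then $N\le C_KB$, and returning $x_0$ suffices because $f(x_0)-f^*\le\frac12LR^2$. ∎

## D Convergence proofs: strongly convex case

*Proof of Theorem 4.* Take $C_K\ge1$ from Theorem 3, and restart AGRA from its output after every $n=\lceil2B\sqrt{C_KL/\mu}\rceil$ calls. Since $\|x-x^*\|^2\le\frac2\mu(f(x)-f^*)$, each run at least halves the expected gap. After $\lfloor N/n\rfloor$ runs, the gap is at most $2\cdot2^{-N/n}(f(x_0)-f^*)$. Finally, $n\le3B\sqrt{C_KL/\mu}$. ∎

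## E Proof of Theorem 2: Necessity of $L\log L$

We construct a quadratic whose gradient uncovers only a few new coordinates when it is truncated within a small relative error. The oracle restores unbiasedness through rare large corrections.

**Step 1: slicing the tail.** Realize $X$ as a nondecreasing function on $\Omega=(0,1)$. Split $\Omega$ into consecutive intervals $E_1,E_2,\dots$ with $\mathbb E[X;E_j]=2^{-j}\mathbb EX$, and let $X_j=\mathbb E[X\mid E_j]$. Then $\mathbb P(E_j)=2^{-j}\mathbb EX/X_j$. Since $X\le X_{j+1}$ on $E_j$, the hypothesis gives $\sum_j2^{-j}\log X_j=\infty$.

Put $D_0=1$ and $D_j=\lceil\sqrt{X_j}\rceil+j$ for $j\ge1$. For $j\ge0$, put $\rho_j=10D_j^2+1$ and $\beta_j=2^{-j}/4$. Then
$$\bar\rho:=\sum_{j\ge1}\mathbb P(E_j)\rho_j<\infty,\qquad\sum_{j\ge1}2^{-j}\log D_j=\infty. \tag{14}$$

**Step 2: a spectral weight.** Fix an integer $J$. For $\varphi\in[-\pi,\pi]$, define
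$$h_j(\varphi)=\frac{2^{-j}}{32}\sum_{k=1}^{D_j}\frac{e^{-\mathrm ik\varphi}}k\quad(1\le j\le J),\qquad h_j=0\quad(j>J),\qquad W=\exp\Big(\sum_j\operatorname{Re}h_j\Big).$$
We use the classical bounds, uniform in $D$,
$$\Big|\sum_{k\le D}\frac{\sin k\varphi}k\Big|\le2,\qquad\Big|\sum_{k\le D}\frac{\cos k\varphi}k\Big|\le\log\frac\pi{|\varphi|}+O(1).$$
The second gives $\varphi^2W(\varphi)\le C_0$ for an absolute constant $C_0$. By (14), $W(0)\to\infty$ as $J\to\infty$.

We claim that there are an integer $\Theta\ge1$ and, for each $j\ge0$, a trigonometric polynomial $W_j$ with real coefficients and frequencies in $[-10\Theta D_j^2,10D_j^2]$, such that
$$|W_j-W|\le\tfrac12\beta_jW. \tag{15}$$

Put $u_j=\sum_{l\le j}\operatorname{Re}h_l$. The product $e^{u_j}\exp(\sum_{l>j}h_l)$ differs from $W$ only by a phase, of size at most $2^{-j}/16=\beta_j/4$. Since $|u_j|\le D_j$, replacing $e^{u_j}$ by its Taylor polynomial of degree $10D_j$ in $u_j$ causes a relative error of at most
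$$e^{2D_j}(e/10)^{10D_j}\le e^{-11D_j}\le\beta_j/8.$$
This polynomial has frequencies in $[-10D_j^2,10D_j^2]$.

The second factor equals $1$ for $j\ge J$. For the finitely many other $j$, replace it by a Taylor polynomial of sufficiently high degree. That polynomial has only nonpositive frequencies, and the claim follows.

**Step 3: the chain.** Set
$$k_*=\lceil4\bar\rho N\rceil,\quad q=1-\frac1{k_*+2},\quad a(\varphi)=|1-qe^{\mathrm i\varphi}|^2W(\varphi),\quad\mu=\min a,\quad L=\max a.$$
Let $S$ be the cyclic shift $\mathbf e_i\mapsto\mathbf e_{i+1}$ on $\mathbb R^n$, with indices modulo $n$. Substituting $S$ for $e^{\mathrm i\varphi}$ defines real circulant matrices $W(S)$, $W_j(S)$ and $A=a(S)$. The matrix $A$ is symmetric with spectrum in $[\mu,L]$.

Let $\Pi_k$ be the projection onto the coordinates $-\Theta k,\dots,k$. Put $v^*=(I-qS)^{-1}\mathbf e_0$ and $R=\|v^*\|$. Other values of $L$ and $R$ are obtained by rescaling. We have $v_i^*=q^i/(1-q^n)$ for $0\le i<n$, and $q^{k_*+1}\ge1/e$. We can thus fix $n$ so large that
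$$\|(I-\Pi_{k_*})v^*\|\ge R/3. \tag{16}$$

Suppose $y=\Pi_ky$. Then $A(y-v^*)=W(S)y'$, where $y'=(I-qS^{-1})((I-qS)y-\mathbf e_0)$ lies in the range of $\Pi_{k+1}$. So $W_j(S)y'$ lies in the range of $\Pi_{k+\rho_j}$. By (15) and Parseval's identity,
$$\|(I-\Pi_{k+\rho_j})A(y-v^*)\|\le\tfrac12\beta_j\|A(y-v^*)\|. \tag{17}$$

**Step 4: the function and the oracle.** Let $U\in\mathbb R^{d\times n}$ have orthonormal columns. Put $x_0=0$, $x^*=Uv^*$ and
$$f(x)=\tfrac12\big\langle x-x^*,\big(\mu I+U(A-\mu I)U^\top\big)(x-x^*)\big\rangle.$$
This function is $L$-smooth and $\mu$-strongly convex. With $v=U^\top x$ and $\gamma(x)=A(v-v^*)-\mu v$, we have
$$\nabla f(x)=\mu x+U\gamma(x),\qquad\|\nabla f(x)\|^2=\|A(v-v^*)\|^2+\mu^2(\|x\|^2-\|v\|^2).$$

Let $k_j(x)$ be the least $k\ge0$ with $\|(I-\Pi_k)\gamma(x)\|\le\beta_j\|\nabla f(x)\|$, and put $g_j(x)=\mu x+U\Pi_{k_j(x)}\gamma(x)$. Define
$$g(x,\omega)=g_0(x)+\frac{2^jX(\omega)}{\mathbb EX}\big(g_j(x)-g_{j-1}(x)\big)\qquad\text{for }\omega\in E_j.$$
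The expectation telescopes to $\nabla f(x)$. The relative error is at most $\frac14+\frac34X/\mathbb EX\le X$, so the oracle is dominated by $X$. Since $k_j(x)$ is nondecreasing in $j$, the answer on $E_j$ is determined by $\omega$, $x$, $U^\top x$ and $U\Pi_{k_j(x)}$.

**Step 5: hiding the coordinates.** Let $U$ consist of the first $n$ columns of a Haar-distributed orthogonal matrix $O$. Let $x_1,\dots,x_N$ be the queries and $x_{N+1}$ the output. Condition on the algorithm's random seed and on the samples $\omega_i\in E_{j_i}$.

After query $i$, reveal $O^\top x_i$, which determines $k_{j_i}(x_i)$, and then reveal $U\Pi_{\kappa_{i+1}}$. Here $\kappa_1=0$ and $\kappa_{i+1}=\max\{\kappa_i,k_{j_i}(x_i)\}$. This information determines the next query.

Before query $i$, the revealed information is the restriction of $O^\top$ to the span $\mathcal V_i$ of the earlier queries and the revealed columns. This space has dimension at most $n+N$. By invariance of Haar measure, $O^\top$ is conditionally a uniformly random isometry from $\mathcal V_i^\perp$ onto $(O^\top\mathcal V_i)^\perp$.

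Let $\eta_i$ be the normalized component of $x_i$ orthogonal to $\mathcal V_i$, or $0$ if this component vanishes. Then
$$\zeta^2:=\sum_{i\le N+1}\|U^\top\eta_i\|^2\qquad\text{satisfies}\qquad\mathbb E\zeta^2\le\frac{(N+1)n}{d-n-N}.$$
Now remove the conditioning. For large $d$, uniformly over algorithms, Markov's inequality shows that each of the events
$$8L\zeta/\mu\le\min_{i\le N}\beta_{j_i}\qquad\text{and}\qquad\sum_{i\le N}\rho_{j_i}\le k_*$$
has probability at least $\frac34$. We work on their intersection, where in particular $\zeta\le\frac12$.

The nonzero $\eta_i$ are orthonormal. Each $x_i$ can be written as $Uy+\eta$ with $y=\Pi_{\kappa_i}y$ and $\eta\in\operatorname{span}(\eta_1,\dots,\eta_i)$. We have $\|U^\top\eta\|\le\zeta\|\eta\|$ and $\|x_i-x^*\|\ge\|(I-UU^\top)\eta\|\ge\frac12\|\eta\|$. Thus $v=U^\top x_i$ satisfies
$$\|v-y\|\le2\zeta\|x_i-x^*\|\le\frac{2\zeta}\mu\|\nabla f(x_i)\|. \tag{18}$$

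For $i\le N$, write $\gamma(x_i)=A(y-v^*)+(A-\mu I)(v-y)-\mu y$. By (17) and (18), with $j=j_i$,
$$\|(I-\Pi_{\kappa_i+\rho_j})\gamma(x_i)\|\le\tfrac12\beta_j\|\nabla f(x_i)\|+2L\|v-y\|\le\beta_j\|\nabla f(x_i)\|.$$
Hence $\kappa_{i+1}\le\kappa_i+\rho_{j_i}$, and so $\kappa_{N+1}\le k_*$.

**Step 6: conclusion.** For the output, (16) and (18) give $R/3\le\|y-v^*\|\le2\|x_{N+1}-x^*\|$. This happens with probability at least $\frac12$. By strong convexity, there is therefore a fixed $U$ for which
$$\mathbb E[f(x_{N+1})-f^*]\ge\frac\mu{144L}\,LR^2. \tag{19}$$

Keep $J$ fixed and let $N\to\infty$. We have $a=\big((1-q)^2+4q\sin^2\frac\varphi2\big)W$, and $W$ is continuous and positive. Hence $\mu/(1-q)^2\to W(0)$ and $\limsup L\le C_0$. Consequently,
$$\liminf_{N\to\infty}\frac{N^2\mu}{L}\ge\frac{W(0)}{16\,C_0\,\bar\rho^2}.$$
Neither $C_0$ nor $\bar\rho$ depends on $J$, while $W(0)\to\infty$ as $J\to\infty$. Letting $J$ grow slowly enough with $N$ proves the theorem. ∎

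**Remark 12 (Dependence on $\sigma$).** Bernoulli thinning, which Lobanov et al. [2026] use for a related purpose, gives the optimality claimed after Corollary 5. Run the construction above with $X\equiv1$ and $J=0$. Then $W=1$, $\bar\rho$ is an absolute constant, and $\|g\|\le2\|\nabla f\|$.

For $\sigma\ge3$, put $\vartheta=(3/\sigma)^{p'}$, and multiply each answer by $\chi/\vartheta$ with an independent $\chi\sim\mathrm{Bernoulli}(\vartheta)$. The new oracle is unbiased and satisfies $\|Z\|_{L^p}\le2\vartheta^{-1/p'}+1\le\sigma$. Calls with $\chi=0$ reveal no columns, so the proof of (19) applies with $k_*=\lceil4\vartheta\bar\rho N\rceil$. Since $\mu/L\ge(1-q)^2/4$, every algorithm has worst-case error at least $c_pLR^2\min\{1,\sigma^{2p'}/N^2\}$, for a constant $c_p>0$ depending only on $p$.
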